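# A SHORT CONVERGENCE PROOF FOR HU'S MATRIX RESCALING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu's algorithm searches for a positive diagonal matrix $D$ such that $DM$ is positive definite, where $M$ is a square real matrix with positive diagonal. Hu proved that it stops when such a $D$ exists. By a second argument, she proved that it also stops, for a small enough eigenvector tolerance, when no nonzero nonnegative diagonal $D$ makes $DM$ positive semidefinite. We derive both results from one inequality, using only the Bolzano–Weierstrass theorem, linear programming duality and the Rayleigh quotient. A $2\times2$ example shows that the second result is false without a restriction on the tolerance.

## 1. Introduction

Why should a column generating algorithm stop when it has infinitely many columns to choose from? For the matrix rescaling problem this question was answered by Hu [6, Theorems 2–4]. She gives two arguments by uniform continuity on two different compact sets, one for each answer the algorithm can return. The underlying idea, that an infinite run must nearly repeat itself, goes back to Cheney and Goldstein [3] and Kelley [7]. Its simplest form known to us confines the iterates to a compact set and keeps them apart by a Lipschitz estimate. For eigenvector cuts, see Bertsimas and Cory-Wright [2, Theorem 1] and the extension by Sasaki, Demassey and Sessa [9]. That argument fits the case in which $M$ can be rescaled. In the other case no bound on the iterates is available in advance, and the argument must be applied again to normalized iterates. An earlier iterative method for the rescaling problem is due to Khalil [8].

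In this paper we apply the same idea once, to the columns, which are bounded for every $M$. We test two nearby columns against the dual solution divided by the objective value. The resulting inequality has a minimum of two terms on its right side. One term gives Hu's Theorems 2 and 3, and the other gives her Theorem 4. No compact set of iterates or modulus of continuity has to be constructed, and the second convergence argument disappears. The normalization is the classical one relating linear programs to matrix games [4, Chapter 13]. A related comparison between a restricted game and a best response underlies the convergence of the double oracle algorithm [1].

Section 2 fixes notation and records two facts. Section 3 states the algorithm and proves the theorem. Section 4 contains the example.

## 2. Notation and Preliminaries

Throughout, $M=(m_{ij})$ is a real $n\times n$ matrix with all $m_{ii}>0$. As in [6], this loses nothing, since otherwise no rescaling exists. We do not require $M$ to be nonsingular.

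We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and put $\mu=\|M\|$. The unit sphere is $S^{n-1}$, the coordinate vectors are $e^1,\dots,e^n$, their sum is $e$, and $P=\{p\ge0: e^Tp=1\}$.

The diagonal matrix with diagonal $x$ is $D(x)$. We say that $M$ *can be rescaled positive definite* if some $x>0$ satisfies $u^TD(x)Mu>0$ for all $u\neq0$.

Put
$$a(u)=D(u)Mu,\qquad B(x)=\tfrac12\big(D(x)M+M^TD(x)\big),$$
so that $a(u)^Tx=u^TD(x)Mu=u^TB(x)u$. A *column* is a vector $a(u)$ with $u\in S^{n-1}$. Every column has norm at most $\mu$.

The smallest eigenvalue of $B(x)$ is the continuous, positively homogeneous function
$$G(x)=\min_{u\in S^{n-1}}a(u)^Tx$$
(see, e.g., [5]). Let $\gamma=\max_{p\in P}G(p)$.

**Condition 1.** There is no nonzero $x\ge0$ for which $D(x)M$ is positive semidefinite.

**Fact 1.** $M$ can be rescaled positive definite if and only if $\gamma>0$. Condition 1 holds if and only if $\gamma<0$.

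This restates the definitions (compare [6, Remark 3]), once we note that $G(p)>0$ forces $m_{ii}p_i=a(e^i)^Tp>0$ for each $i$.

**Fact 2.** Let $p\in P$, and let $w$ be a unit eigenvector of $B(p)$ for $G(p)$. If $u\in S^{n-1}$ and $\|u-w\|<\epsilon$, then $a(u)^Tp\le\gamma+2\mu\epsilon^2$.

This is the usual error bound for a Rayleigh quotient. The symmetric matrix $C=B(p)-G(p)I$ has $Cw=0$ and $\|C\|\le2\mu$, so
$$a(u)^Tp-G(p)=u^TCu=(u-w)^TC(u-w)\le2\mu\epsilon^2 .$$

## 3. The Algorithm and its Convergence

For a finite set $A$ of columns, consider the linear program
$$\text{maximize }\sum_{a\in A}y_a\quad\text{subject to}\quad\sum_{a\in A}y_a\,a=e,\quad y\ge0 .$$
Its dual minimizes $e^Tx$ subject to $a^Tx\ge1$ for all $a\in A$. Let $v^*$ be the supremum of $\sum y_a$ over all finite $A$ and all feasible $y$. This is the value of the program called (DILP) in [6]. The algorithm builds sets $A_0\subset A_1\subset\cdots$. We call the corresponding programs (LP($k$)) and their values $v_k$.

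**Algorithm** (Hu [6]).

*Step 1.* Fix $0<\epsilon<1$. Put $k=0$ and $A_0=\{a(e^1),\dots,a(e^n)\}$.

*Step 2.* Take an optimal dual solution $x^k$ of (LP($k$)) and a number $\lambda^k$ with $|\lambda^k-2G(x^k)|<\epsilon/2$. If $\lambda^k>\epsilon/2$, go to Step 4.

*Step 3.* Let $w$ be a unit eigenvector of $B(x^k)$ for $G(x^k)$. Choose $u\in S^{n-1}$ with
$$\|u-w\|<\epsilon\quad\text{and}\quad a(u)^Tx^k<\epsilon .$$
Put $a^{k+1}=a(u)$ and $A_{k+1}=A_k\cup\{a^{k+1}\}$. If $v_{k+1}=\infty$, go to Step 5. Otherwise increase $k$ by one and return to Step 2.

*Step 4.* Stop and return $D(x^k)$.

*Step 5.* Stop and report that no rescaling exists.

**Comments on the algorithm.**

(1) *Every step can be carried out.* Since $a(e^i)=m_{ii}e^i$, each (LP($k$)) is feasible, and $0<v_0\le v_1\le\cdots\le v^*$. If $v_k<\infty$, duality supplies $x^k$ with $e^Tx^k=v_k$. The constraints from $A_0$ give $x^k>0$, so $x^k/v_k\in P$. If Step 3 is reached, then $2G(x^k)<\epsilon$, so $u=w$ is one admissible choice.

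(2) *If $\gamma>0$, then $v^*\le1/\gamma$.* Choose $q\in P$ with $G(q)=\gamma$. Every feasible $y$ satisfies
$$1=e^Tq=\sum y_a\,a^Tq\ge\gamma\sum y_a.$$

(3) *Both answers are correct.* At Step 4 we have $x^k>0$ and $G(x^k)>0$. At Step 5 we have $v^*=\infty$, so $\gamma\le0$ by Comment (2).

The three parts of the following theorem correspond to Theorems 2, 3 and 4 of [6].

**Theorem 1.** *Let $M$ have positive diagonal and let $0<\epsilon<1$. The following hold for every run of the algorithm.*

*(1) If $M$ can be rescaled positive definite, the algorithm finds a rescaling after finitely many iterations.*

*(2) If $M$ can be rescaled positive definite, then $v^*<\infty$. If it cannot, then either the algorithm stops at Step 5 or $v_k\to\infty$, and in both cases $v^*=\infty$.*

*(3) If $M$ satisfies Condition 1 and $\epsilon$ is small enough, the algorithm stops at Step 5. It suffices that $2\mu\epsilon^2<-\gamma$.*

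**Proof.** By Fact 1 and Comments (2) and (3), all three parts follow if we show that an infinite run has
$$v_k\to\infty\qquad\text{and}\qquad-2\mu\epsilon^2\le\gamma\le0 .$$

Let $\delta>0$. The columns of an infinite run form a bounded sequence, so $\|a^i-a^{k+1}\|<\delta$ for some $1\le i\le k$. Put $p=x^k/v_k\in P$. Then
$$\frac1{v_k}\ \le\ (a^i)^Tp\ <\ (a^{k+1})^Tp+\delta\ \le\ \min\Big\{\frac{\epsilon}{v_k},\ \gamma+2\mu\epsilon^2\Big\}+\delta. \tag{a}$$
The first inequality is dual feasibility, the second uses $\|p\|\le1$, and the third is Step 3 together with Fact 2.

The first term of the minimum gives $v_k>(1-\epsilon)/\delta$. Since $\delta$ is arbitrary and the values are nondecreasing, $v_k\to\infty$. Hence $\gamma\le0$ by Comment (2).

The second term gives $0<\gamma+2\mu\epsilon^2+\delta$. Since $\delta$ is arbitrary, $\gamma\ge-2\mu\epsilon^2$. $\square$

**Remark 1.** Theorem 4 of [6] also restricts the tolerance, through an assumption $\epsilon<\eta$ made in its proof. Our argument covers every such $\epsilon$. In [6], $\beta<0$ is the maximum of $G$ over the nonnegative unit vectors, and the choice of $\eta$ guarantees
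$$|a(u)^Tx-a(w)^Tx|<-\beta/2$$
for all unit vectors $u,w,x$ with $x\ge0$ and $\|u-w\|<\eta$. Since $G(p)\le\beta\|p\|$, the vectors in Fact 2 then satisfy
$$a(u)^Tp<G(p)-\beta\|p\|/2\le G(p)/2\le\gamma/2 .$$
So (a) holds with $\gamma/2$ in place of $\gamma+2\mu\epsilon^2$. An infinite run would then give $\gamma\ge0$, contrary to Condition 1.

**Remark 2.** The same estimates bound the number of iterations. Suppose that
$$\rho=\max\{(1-\epsilon)\gamma,\ -\gamma-2\mu\epsilon^2\}>0 .$$
The first and third inequalities of (a) hold in any run, whenever $1\le i\le k$ and $a^{k+1}$ is generated. Together with $1/v_k\ge\max\{\gamma,0\}$, they give $(a^i-a^{k+1})^Tp\ge\rho$. Since $p\in P$, any two generated columns differ by at least $\rho$ in some component. Cover $[-\mu,\mu]^n$ by a grid of half-open cubes of side $\rho$. Each cube holds at most one generated column, so Step 3 is executed at most $(1+2\mu/\rho)^n$ times.

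**Summary.** Any answer the algorithm returns is correct. It can fail to stop only if $-2\mu\epsilon^2\le\gamma\le0$, and the objective values of an infinite run tend to infinity.

## 4. Example

We show that no fixed tolerance works for all matrices satisfying Condition 1. Given $0<\epsilon<1$, let $s=1+\epsilon^2/2$ and
$$M=\begin{pmatrix}1&-s\\-s&1\end{pmatrix}.$$
This matrix is nonsingular. Since $a(e/\sqrt2)=\tfrac12(1-s)e$, we have $\gamma\le-\epsilon^2/4$. Thus Condition 1 holds, and Step 4 is never reached.

For a unit vector $u$ we have $e^Ta(u)=1-2su_1u_2$. This is nonpositive exactly on $\Gamma\cup(-\Gamma)$, where $\Gamma$ is a closed arc in the positive quadrant. The endpoints $z,z'$ of $\Gamma$ are obtained from each other by exchanging components, and the same is true of $a(z)$ and $a(z')$. Since $e^Ta(z)=0$, it follows that $a(z')=-a(z)$. Moreover,
$$\|z-z'\|^2=2(z_1-z_2)^2=2(1-1/s)<\epsilon^2,$$
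so $\Gamma$ has diameter less than $\epsilon$.

Step 3 always admits a choice of $u$ with $e^Ta(u)>0$. If $e^Ta(w)>0$, take $u=w$. Otherwise we may assume $w\in\Gamma$, because $a(-u)=a(u)$. One endpoint, say $z$, has $a(z)^Tx^k\le0$, and $\|z-w\|<\epsilon$. A unit vector $u$ outside $\Gamma$ and close enough to $z$ then meets both requirements of Step 3 and has $e^Ta(u)>0$.

With these choices, every $a\in A_k$ has $e^Ta>0$. The equation $\sum y_a\,e^Ta=2$ therefore bounds the feasible region of each (LP($k$)). Step 5 is never reached, and the run is infinite.

Here $\mu=1+s<5/2$, so $\mu\epsilon^2/10<-\gamma$. Hence the constant $2$ in Theorem 1(3) cannot be replaced by $1/10$.
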